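\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof of the axiomatic characterization\\ of the probabilistic rank rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many agents with strict preferences are each to receive one object at random, and the total supply is at least the number of agents. In this setting, Chen, Harless and Jiao characterized the \emph{probabilistic rank rule (PR rule)} by \emph{sd-rank-fairness} and \emph{equal-rank envy-freeness}. This paper gives a short proof of their theorem. Add an agent's share of an object to the rank she gives it, and call the sum her \emph{stopping time}. The two axioms merge into one condition on stopping times. The PR rule meets this condition by construction, and two assignments that meet it cannot have an earliest disagreement.

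\medskip
\noindent\textbf{\emph{Keywords}}: Random assignment; Probabilistic rank rule; Stopping time; Characterization

\medskip
\noindent\textbf{\emph{JEL classification}}: C78; D63; D71
\end{abstract}

\section{Introduction}

The Boston mechanism of school choice, also known as immediate acceptance, fills seats one rank at a time \citep{as2003}. First choices are settled first, second choices compete for what is left, and no acceptance is ever withdrawn. The \textbf{probabilistic rank rule (PR rule)} carries this idea over to random assignment. It treats objects as divisible and, in its $k^{th}$ step, lets the agents who still need something consume their $k^{th}$ choices at a common speed.

\citet{chj2021} proved that, with strict preferences, unit demands and enough total supply, this is the only rule satisfying two axioms. Sd-rank-fairness forbids waste and gives precedence to agents who rank an object higher. Equal-rank envy-freeness governs the shares of agents who rank it equally. Their proof compares two assignments rank by rank. At each rank it extends one agent's shortfall to the whole group of agents who give the object that rank, adds up over the group, and then separates cases according to where the missing quantity went.

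We prove the same theorem, in the same generality, by measuring ranks and shares on one scale. If step $k$ starts at time $k$ and consumption has unit speed, then an agent stops consuming an object at time
\[
\text{her rank of the object}\;+\;\text{her share of the object}.
\]
This \textbf{stopping time} makes sense for any random assignment. The two axioms say exactly that \emph{if an agent wants more of an object, then the object is used up and none of its holders stops later than she does}. Now suppose that two assignments with this property differ, and look at the earliest moment when they do. Some agent stops in one of them and continues in the other. In the first the object is used up, so in the second another agent must get less of it, and that agent's disagreement came earlier still. This contradiction is the whole uniqueness argument.

\subsection{Literature review}

The rule appears in a remark of \citet{b2015} and, independently, in \citet{chj2021}, to whom Theorem \ref{thm} is due. It is also called the fractional Boston rule \citep{chj2023}.\footnote{All comparisons in this paper are with the 2021 text. We have not been able to consult the later journal version.} For deterministic assignments, sd-rank-fairness becomes the axiom of favoring higher ranks of \citet{ku2014}. If ranks are read as priorities, the two axioms correspond to the ex ante fairness conditions of \citet{ku2015} and \citet{han2024}.

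The closest precedent for our method concerns the probabilistic serial rule of \citet{bm2001}. \citet{bh2012} and \citet{h2014} analyze that rule by reading an arbitrary assignment as a consumption schedule. In particular, \citet{h2014} characterize it by non-wastefulness and ordinal fairness, which requires that no holder of an object have a larger cumulative probability at that object than any other agent. Our condition $(\ast)$ is modeled on theirs, with rank plus share in place of cumulative probability. It also resembles the bottleneck condition for max-min fair flows \citep[Section 6.5]{bg1992}, and examining the smallest coordinate at which two allocations differ is a standard device in that literature; see \citet{rl2007}.

What this paper adds is the clock that turns the two rank axioms into a single condition of this kind, and the proof that results. None of the results just cited is used in the argument.

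\section{The model}

There are $n$ \textbf{agents}, forming the set $N$, and $m$ \textbf{object types}, forming the set $A$. Object $a$ has \textbf{quota} $q_a$, and $\sum_{a\in A}q_a\geq n$. A \textbf{problem} is a profile $P=(P_i)_{i\in N}$ of strict preferences over $A$. We write $b\,P_i\,a$ if agent $i$ prefers $b$ to $a$, and $P_i(a)\in\{1,\dots,m\}$ for the \textbf{rank} of $a$ in her preference, her favorite object having rank $1$.

A \textbf{random assignment} is a nonnegative matrix $\pi=(\pi_{ia})$ with $\sum_{a}\pi_{ia}=1$ for every agent $i$ and $\sum_{i}\pi_{ia}\leq q_a$ for every object $a$. A \textbf{rule} $\varphi$ selects a random assignment $\varphi(P)$ for every problem $P$.

Given $P$ and $\pi$, define the \textbf{surplus} and the \textbf{stopping time} of agent $i$ at object $a$ by
\[
s_{ia}(\pi)=\pi_{ia}+\sum_{b\,:\,b P_i a}\pi_{ib}
\qquad\text{and}\qquad
t_{ia}(\pi)=P_i(a)+\pi_{ia}.
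\]
Agent $i$ is \textbf{satiated} at $a$ if $s_{ia}(\pi)=1$, and \textbf{unsatiated} at $a$ otherwise. Object $a$ is \textbf{exhausted} if $\sum_i\pi_{ia}=q_a$.

\section{The probabilistic rank rule}

The \textbf{PR assignment} $\varphi^{pr}(P)$ records what the agents consume in the following algorithm.

\begin{itemize}
\item Step $k$ $(k=1,\dots,m)$. All agents turn to their $k^{th}$ choices and consume them simultaneously at unit speed. An agent stops as soon as her total consumption is $1$ or the object is used up. If either is already the case, she consumes nothing in this step.
\end{itemize}

The outcome is a random assignment. Indeed, if some agent finished with less than $1$, then every object would have been used up. Total consumption would be both $\sum_a q_a\geq n$ and less than $n$.

No step takes more than one unit of time, so we may schedule step $k$ in the interval $[k,k+1]$. Then, for $\pi=\varphi^{pr}(P)$, agent $i$ consumes $a$ exactly from time $P_i(a)$ to time $t_{ia}(\pi)$.

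\begin{example}
Take three agents and objects $a,b,c$ with unit quotas. Agents $1$ and $2$ rank them in the order $a,b,c$, and agent $3$ in the order $a,c,b$. The PR assignment and its stopping times are
\[
\pi=\begin{pmatrix}1/3&1/2&1/6\\ 1/3&1/2&1/6\\ 1/3&0&2/3\end{pmatrix},
\qquad
t(\pi)=\begin{pmatrix}4/3&5/2&19/6\\ 4/3&5/2&19/6\\ 4/3&3&8/3\end{pmatrix}.
\]
Agent $3$ leaves $c$ earlier than the other two, but only because she is satiated there.
\end{example}

\section{The two axioms}

The next two definitions are those of \citet{chj2021}. A rule satisfies an axiom if, for every problem, the assignment it selects does. We therefore fix $P$ from now on.

\begin{Definition}
A random assignment $\pi$ satisfies \textbf{sd-rank-fairness} if, whenever $\pi_{ja}>0$,

(i) every object that $j$ prefers to $a$ is exhausted, and

(ii) every agent $i$ with $P_i(a)<P_j(a)$ is satiated at $a$.
\end{Definition}

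\begin{Definition}
A random assignment $\pi$ satisfies \textbf{equal-rank envy-freeness} if, whenever $P_i(a)=P_j(a)$,
\[
\min\{s_{ia}(\pi)-\pi_{ia}+\pi_{ja},\,1\}\leq s_{ia}(\pi).
\]
\end{Definition}

\begin{Proposition}\label{prop:merge}
A random assignment $\pi$ satisfies both axioms if and only if, whenever an agent $i$ is unsatiated at an object $a$,
\begin{equation}
a \text{ is exhausted, and } t_{ja}(\pi)\leq t_{ia}(\pi) \text{ for every } j \text{ with } \pi_{ja}>0. \tag{$\ast$}
\end{equation}
\end{Proposition}

\begin{proof}
Agent $i$ is unsatiated at $a$ exactly when she has a positive share of a worse object. So part (i) is the first clause of $(\ast)$.

Part (ii) and equal-rank envy-freeness hold automatically for an agent $i$ who is satiated at $a$. If she is unsatiated, they require of each $j$ with $\pi_{ja}>0$ that, respectively,
\[
P_j(a)\leq P_i(a),\qquad\text{and}\qquad \pi_{ja}\leq\pi_{ia}\ \text{ if } P_j(a)=P_i(a).
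\]
Ranks are integers and $-1<\pi_{ja}-\pi_{ia}\leq 1$, so these two requirements together are equivalent to $\pi_{ja}-\pi_{ia}\leq P_i(a)-P_j(a)$. This is the second clause of $(\ast)$.
\end{proof}

\section{Characterizing the PR rule}

\begin{Theorem}[\citealp{chj2021}]\label{thm}
In the model of Section 2, $\varphi^{pr}$ satisfies sd-rank-fairness and equal-rank envy-freeness, and no other rule satisfies both.
\end{Theorem}

\begin{proof}
By Proposition \ref{prop:merge}, it is enough to show that the PR assignment satisfies $(\ast)$ and that at most one random assignment does.

\emph{\textbf{Existence.}} Let $\pi=\varphi^{pr}(P)$. If $i$ is unsatiated at $a$, then she stopped at time $t_{ia}(\pi)$ because $a$ was used up. So $a$ is exhausted and nobody consumes it after that time, which is $(\ast)$.

\emph{\textbf{Uniqueness.}} Suppose that $\pi\neq\delta$ both satisfy $(\ast)$. If $\pi_{ia}\neq\delta_{ia}$, say that they \emph{disagree} on $(i,a)$ at time $\min\{t_{ia}(\pi),t_{ia}(\delta)\}$. Take an earliest disagreement $(i,a)$ and let $\tau$ be its time. By symmetry, assume $\delta_{ia}<\pi_{ia}$, so that $\tau=t_{ia}(\delta)$.

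The two assignments give $i$ the same share of every object $b$ that she prefers to $a$, since a disagreement on $(i,b)$ would occur strictly before $P_i(b)+1\leq\tau$. Hence $s_{ia}(\delta)<s_{ia}(\pi)\leq 1$, and $i$ is unsatiated at $a$ under $\delta$.

By $(\ast)$, $\sum_j\delta_{ja}=q_a\geq\sum_j\pi_{ja}$. Since $\delta_{ia}<\pi_{ia}$, some agent $j$ has $\delta_{ja}>\pi_{ja}\geq 0$. By $(\ast)$ again,
\[
t_{ja}(\pi)<t_{ja}(\delta)\leq t_{ia}(\delta)=\tau .
\]
So $\pi$ and $\delta$ disagree on $(j,a)$ before time $\tau$, a contradiction.
\end{proof}

\textbf{Independence of axioms:} As \citet{chj2021} note, neither axiom can be dropped. Two agents and two objects with unit quotas suffice to see this. The rule that always splits both objects equally violates only sd-rank-fairness. The rule that always gives agent $1$ her favorite object violates only equal-rank envy-freeness.

\section{Final remarks}

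Both the original proof and ours examine a first discrepancy between two assignments. The saving comes from ordering discrepancies by stopping time, which is finer than ordering them by rank. A single agent who is short then leads to a single agent with an earlier discrepancy. There is no need to control the other agents of the same rank, some of whom may be satiated, or to ask where the missing quantity went.

The proof also gives more than uniqueness, because it applies $(\ast)$ only to the assignment that stops first. Recall that the \textbf{leximin order} compares two lists of numbers by sorting each in nondecreasing order and then comparing them lexicographically.

\begin{Proposition}
In the model of Section 2, $\varphi^{pr}(P)$ is the unique random assignment whose list of $nm$ stopping times is greatest in the leximin order.
\end{Proposition}

\begin{proof}
Let $\delta=\varphi^{pr}(P)$, let $\pi\neq\delta$ be any random assignment, and let $\tau$ be the time of their earliest disagreement. The last two paragraphs of the proof of Theorem \ref{thm} show that no pair $(i,a)$ on which they disagree has $t_{ia}(\delta)=\tau$. Thus the two lists have the same entries below $\tau$, and $\tau$ itself occurs more often in the list of $\pi$. So the list of $\delta$ is strictly greater.
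\end{proof}

This parallels the theorem of \citet{b2015} that the probabilistic serial rule is the leximin maximizer of the surpluses $s_{ia}$. The PR rule has the same description, with the stopping times $t_{ia}$ in their place.

\end{document}
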